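\documentclass[journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
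\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\one}{\mathbf{1}}

\title{A Change-of-Variables Proof of the Precise Asymptotics of Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorems of Kammoun and Alouini on hard-margin and soft-margin support vector machines (SVM) trained on $n$ samples of a $p$-dimensional Gaussian mixture, with $n/p\to\delta$. The proof covers the separability threshold and the almost sure limits of the margin, the alignment, the bias and the error rates. It uses no Gaussian comparison inequality, message passing or leave-one-out analysis. We write the optimality conditions as an injective piecewise affine map. One change of variables shows that they have an approximate solution with the predicted statistics with probability at least $e^{-o(p)}$. Gaussian concentration makes this almost sure, and weak duality does the rest. The argument also settles a regime of unbalanced classes in which the soft-margin solution collapses and the original statement needs to be amended.
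\end{abstract}

\section{Introduction}
When the number of features is comparable to the number of samples, the performance of a large margin classifier is often determined by a few scalar equations. Such equations show how the error depends on the sample size and on the design parameters. They are hard to justify because the classifier has no closed form.

Three methods are in common use: leave-one-out analysis \cite{elkaroui}, approximate message passing \cite{DM}, and the convex Gaussian min-max theorem (CGMT) \cite{stojnic,TAH}, which rests on Gordon's inequality \cite{gordon}. For the SVM on a Gaussian mixture, replica predictions were obtained in \cite{huang}. Kammoun and Alouini \cite{KA} treated the isotropic model with the CGMT. The same tool is used in \cite{DKT} for classifiers without a bias and in \cite{kini} for cost-sensitive margins, and \cite{LZZ} refines the hard-margin result by describing all the training margins. A CGMT proof replaces the SVM by an auxiliary random optimization problem. That problem must be reduced to a few variables and shown to converge, and the minimizer must then be located by comparing optimal values.

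The present work proves the theorems of \cite{KA} with no auxiliary problem. By convexity, it is enough to find one approximate primal-dual pair with the predicted statistics. Convexity also makes the slightly regularized optimality conditions an injective map. The expected number of solutions in a given set is therefore the \emph{probability} that the set contains a solution. We bound this probability from below, at the predicted statistics only. The bound is a product of two elementary terms, a Jacobian $e^{-\kappa p}$ and a ratio of Gaussian densities $e^{\kappa p}$, where $\kappa p$ is the number of samples lying on the margin. The two cancel, and concentration turns the resulting bound $e^{-o(p)}$ into an almost sure statement. This one computation serves the hard margin, the soft margin and the non-separable phase.

The closest method is the Kac--Rice analysis of empirical risks in \cite{MBB} and, above all, in Asgari, Montanari and Saeed \cite{AMS}, who also lift the stationarity conditions to a Gaussian field. They treat smooth losses, bound the expected number of minima from \emph{above}, and then study a rate function involving the limiting spectrum of the Hessian. A lower bound needs neither the spectrum nor the rate function. Several of our ingredients are also known. Changing variables in randomized optimality conditions is a technique of selective inference \cite{zhou,tian}. Our coordinates are those of Minty \cite{minty}, and the form of the pair we look for is the one suggested by \cite{elkaroui,DM}. Boosting a subexponential probability by concentration goes back to Frieze \cite{frieze}; see \cite{HS} for a related use in spin glasses. We have not found the combination used here in earlier work.

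Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} proves them and compares the proof with the CGMT analysis. The appendix contains three routine union bounds.

\section{Problem formulation}\label{sec:model}
The labels $y_1,\dots,y_n\in\{\pm1\}$ are deterministic. Class $\mathcal C_1$ has $n_1$ samples with label $1$, and class $\mathcal C_0$ has $n_0$ samples with label $-1$. The samples $\bx_i\sim\mathcal N(y_i\bmu,\sigma^2\bI_p)$ are independent. We write $\bmu=\|\bmu\|\be$, where $\be$ is a unit vector and $\|\cdot\|$ is the Euclidean or operator norm, and $t_+=\max(t,0)$.

\subsection{Hard Margin SVM}
The hard-margin SVM solves
\begin{equation}\label{eq:hard}
\min_{\bw,b}\ \|\bw\|^2\quad\text{subject to}\quad y_i(\bw^T\bx_i+b)\ge1,\quad i=1,\dots,n.
\end{equation}

\subsection{Soft Margin SVM}
For a fixed $\tau>0$, the soft-margin SVM, with its slack variables eliminated, minimizes
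\begin{equation}\label{eq:soft}
L(\bw,b)=\|\bw\|^2+\frac1p\sum_{i=1}^n\tau\,\big(1-y_i(\bw^T\bx_i+b)\big)_+ .
\end{equation}
With the convention $\infty\cdot0=0$, problem \eqref{eq:hard} is the case $\tau=\infty$. In both cases $(\hat\bw,\hat b)$ denotes an arbitrary minimizer, and a new point $\bx$ receives the label $\operatorname{sign}(\hat\bw^T\bx+\hat b)$.

\section{Main results}\label{sec:main}
The following is assumed throughout.
\begin{assumption}
As $n\to\infty$, we have $n/p\to\delta\in(0,\infty)$, $n_0/n\to\pi_0>0$, $n_1/n\to\pi_1>0$ and $\|\bmu\|\to\mu<\infty$, while $\sigma>0$ is fixed.
\end{assumption}
Let $N\sim\mathcal N(0,1)$, and let $Y$ be independent of $N$ with $\Prob[Y=1]=\pi_1$ and $\Prob[Y=-1]=\pi_0$. For $q\in(0,\infty]$, $|\rho|\le1$ and $\eta\in\R$, put
\[
W=\frac1{q\sigma}-\frac{\rho\mu}{\sigma}-\eta Y-N .
\]
We say that the SVM \emph{has limit} $(q,\rho,\eta)$ if, almost surely,
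\[
\|\hat\bw\|\to q,\qquad \frac{\be^T\hat\bw}{\|\hat\bw\|}\to\rho,\qquad \hat b\to\sigma q\eta .
\]

\subsection{Hard Margin SVM}
Define $\delta^\star\in(0,\infty)$ by
\begin{equation}\label{eq:threshold}
\frac1{\delta^\star}=\min_{0\le\rho<1}\ \min_{\eta\in\R}\ \frac{\E\,(N-\rho\mu/\sigma-\eta Y)_+^2}{1-\rho^2}.
\end{equation}

\begin{theorem}\label{th:fail}
If $\delta>\delta^\star$, then almost surely \eqref{eq:hard} is infeasible for all large $n$.
\end{theorem}

\begin{theorem}\label{th:hard}
Let $\delta<\delta^\star$, and put
\[
D_H(q,\rho,\eta)=\sqrt{\delta\,\E W_+^2}-\sqrt{1-\rho^2},\qquad
\beta(q)=\min_{0\le\rho\le1,\ \eta\in\R}D_H(q,\rho,\eta).
\]
Then $\beta$ has a unique zero $q^\star\in(0,\infty)$, and $D_H(q^\star,\cdot,\cdot)$ has a unique minimizer $(\rho^\star,\eta^\star)$. Almost surely \eqref{eq:hard} is feasible for all large $n$, and the hard-margin SVM has limit $(q^\star,\rho^\star,\eta^\star)$.
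\end{theorem}
Both theorems are proved in Section~\ref{sec:hard}.

\subsection{Soft Margin SVM}
For $q,\xi\in(0,\infty)$, define
\[
H_\xi(t)=\max_{0\le u\le\sigma\tau}\Big(ut-\frac{u^2}{2\xi}\Big),\qquad
D_S(q,\rho,\eta,\xi)=q^2+q\Big(\delta\,\E H_\xi(W)-\frac\xi2(1-\rho^2)\Big).
\]
The function $D_S$ is convex in $q$, convex in $(\rho,\eta)$ and concave in $\xi$. Consider the scalar problem
\begin{equation}\label{eq:scalar}
V=\inf_{q>0,\ 0\le\rho\le1,\ \eta\in\R}J(q,\rho,\eta),\qquad J=\sup_{\xi>0}D_S ,
\end{equation}
and let $V_0=2\tau\delta\min(\pi_0,\pi_1)$, the limiting cost of the best classifier with $\bw=0$.

\begin{theorem}\label{th:soft}
We have $V\le V_0$, with strict inequality if $\pi_0=\pi_1$.
\begin{enumerate}
\item[(a)] If $V<V_0$, then \eqref{eq:scalar} has a unique minimizer $(q^\star,\rho^\star,\eta^\star)$, and the soft-margin SVM has limit $(q^\star,\rho^\star,\eta^\star)$.
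\item[(b)] If $V=V_0$, then \eqref{eq:scalar} has no minimizer, and almost surely $\|\hat\bw\|\to0$ and $\hat b\to\operatorname{sign}(\pi_1-\pi_0)$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:soft}. Given the training set, the score of a new point with label $y$ has law $\mathcal N(y\,\hat\bw^T\bmu+\hat b,\sigma^2\|\hat\bw\|^2)$. This gives the error rates.

\begin{corollary}
In the settings of Theorems~\ref{th:hard} and~\ref{th:soft}(a), the error rates on $\mathcal C_1$ and $\mathcal C_0$ converge almost surely to $Q(\rho^\star\mu/\sigma+\eta^\star)$ and $Q(\rho^\star\mu/\sigma-\eta^\star)$ respectively, where $Q(t)=\Prob[N>t]$.
\end{corollary}

\begin{remark}
Theorems~\ref{th:fail}--\ref{th:soft} are Theorems 1, 2 and 4 of \cite{KA}, with integrals written as expectations and $(q,\tau)$ in place of $(q_0,\tilde\tau)$. The equation for $\eta^\star(\rho)$ given there is the first-order condition of the strictly convex inner problem in \eqref{eq:threshold}. We have corrected some misprints in the version of March 2020. A square is missing in $D_H$. The hypothesis of Theorem 2 interchanges $\pi_0,\pi_1$ and omits a $\sigma$. The corollaries interchange the two classes. Finally, the bound $\sigma\tau$ in $H_\xi$ appears as $\tau$, because a factor $\sigma$ is lost when the multipliers are rescaled.
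\end{remark}

\begin{remark}
It is asserted in \cite{KA} that \eqref{eq:scalar} always has a minimizer, but case (b) does occur. Take $\sigma=1$, $\pi_1=2/3$, $\delta=24$ and $\mu=1/10$, so that $V_0=16\tau$. Choose $\xi=4\tau$, and bound $H_\xi(W)$ from below by taking $u=\tau$ if $Y=-1$ or $N<0$, and $u=0$ otherwise. Then $\E[Yu]=0$, and for all $(q,\rho,\eta)$,
\[
J\ge q^2+16\tau+16\tau q\Big(\frac1{\sqrt{2\pi}}-\frac1{10}-\frac14\Big)>V_0 .
\]
Thus part (a) is the original statement wherever that statement can hold, and part (b) covers the remaining parameters. For finite samples, solutions with $\bw=0$ were studied in \cite{RPV}. The experiments of \cite{KA} have $\sigma=1$ and $\pi_0=\pi_1$, so they are not affected by either remark.
\end{remark}

\section{Technical Proofs}\label{sec:proofs}
Replacing $(\bx_i,\bw,\mu,\tau,q,\xi)$ by $(\bx_i/\sigma,\sigma\bw,\mu/\sigma,\sigma^2\tau,\sigma q,\sigma\xi)$ gives a model with unit variance. This leaves $W$ unchanged and multiplies $L$, $D_S$ and $V_0$ by $\sigma^2$. We therefore take $\sigma=1$.

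The matrix with rows $y_i\bx_i^T$ is $\bX=\one\bmu^T+\bZ$, where $\bZ$ has independent $\mathcal N(0,1)$ entries. The vector of margins is $\bX\bw+b\by$. The letters $c,C$ denote positive constants independent of $n$. We use the Gaussian concentration inequality \cite[Th.~5.6]{BLM}: if $\Lambda$ is a $K$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{eq:conc}
\Prob\big[|\Lambda-\E\Lambda|\ge t\big]\le2e^{-t^2/(2K^2)},\qquad t>0.
\end{equation}

\subsection{The Change-of-Variables Framework}
Fix $q\in(0,\infty]$, $\rho\in[0,1)$, $\eta\in\R$ and a level $T\in(0,\infty]$. Put
\[
F=\min(W_+,T),\qquad \kappa=\delta\,\Prob[0<W<T]>0,\qquad \lambda=1-\kappa .
\]
Gaussian integration by parts gives $\delta\,\E[NF]=-\kappa$. Each of the scalar problems of Section~\ref{sec:main} will lead to the equations
\begin{equation}\label{eq:S}
\delta\,\E F^2=1-\rho^2,\qquad \mu\delta\,\E F=\rho,\qquad \E[YF]=0 .
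\end{equation}
Expanding $W$, we see that they imply
\begin{equation}\label{eq:I}
\delta\,\E[F(W-F)]=\frac{\delta\,\E F}{q}-\lambda .
\end{equation}
For $\bg\in\R^n$, let $\ba,\bff\in\R^n$ list the values of $W$ and $F$ at the points $(Y,N)=(y_i,g_i)$:
\[
a_i=1/q-\rho\mu-\eta y_i-g_i,\qquad f_i=\min\big((a_i)_+,T\big).
\]
The next theorem is the core of the paper. Up to scaling, $\bd$ will be the weight vector and $\bff$ the vector of Lagrange multipliers.

\begin{theorem}\label{th:pair}
Assume \eqref{eq:S} and $\lambda\ge0$. Fix finitely many functions $\psi$ with $\E|\psi(Y,N)|<\infty$. Almost surely, there are vectors $\bd\in\R^p$ and $\bg\in\R^n$ such that
\[
\|\bd\|\to1,\qquad \be^T\bd\to\rho,\qquad \frac1n\sum_i\psi(y_i,g_i)\to\E\psi(Y,N)\quad\text{for each }\psi,
\]
and
\begin{equation}\label{eq:pair}
\|\bX\bd-\rho\mu\one-\bg-\bff\|=o(\sqrt p),\qquad \|\bX^T\bff-\lambda p\,\bd\|=o(p),\qquad \by^T\bff=o(p).
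\end{equation}
\end{theorem}

\begin{proof}
Put $\bA=\bZ/\sqrt p$, $\bh=\rho\sqrt p\,\be$ and $s^2=1-\rho^2$. Add $N^2$, $F$, $YF$, $F^2$, $NF$ and $1_{\{0<W<T\}}$ to the functions $\psi$. Let $\nu$ be the density of $(\bv,\bg)\sim\mathcal N(\bh,s^2\bI_p)\otimes\mathcal N(0,\bI_n)$. By the weak law of large numbers, there are $\epsilon=\epsilon_n\to0$ with $\epsilon\ge1/p$, and deterministic compact sets $\mathcal T\subset\R^p\times\R^n$ with $\int_{\mathcal T}\nu\ge1/2$, on which
\[
\|\bv\|^2/p,\qquad \be^T\bv/\sqrt p,\qquad \frac1p\sum_i\psi(y_i,g_i)
\]
are within $\epsilon$ of $1$, $\rho$ and $\delta\,\E\psi$ respectively. All estimates below are uniform on $\mathcal T$. Define a map of $\R^{p+n}$ to itself by
\[
\Psi(\bv,\bg)=\big(\bc_1-\bA^T\bff,\ \bc_2-\bA\bv\big),\qquad
\bc_1=(\lambda+\epsilon)\bv-\bh,\quad \bc_2=(1+\epsilon)\bg+\bff .
\]
It suffices to show that $\Lambda:=\min_{\mathcal T}\|\Psi\|=o(\sqrt p)$ almost surely. Indeed, a minimizer then gives \eqref{eq:pair} with $\bd=\bv/\sqrt p$, because \eqref{eq:S} yields $\|\bmu\|\,\one^T\bff=\rho p+o(p)$ and $\by^T\bff=o(p)$.

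\emph{Step 1: Change of variables.}
Suppose that $\Psi$ takes the same value at two points, and let $\Delta$ denote differences between them. Each $f_i$ is a nonincreasing $1$-Lipschitz function of $g_i$, so $\Delta\bff^T\Delta\bg\le-\|\Delta\bff\|^2$. Hence
\[
(\lambda+\epsilon)\|\Delta\bv\|^2=\Delta\bff^T\bA\,\Delta\bv
=(1+\epsilon)\Delta\bff^T\Delta\bg+\|\Delta\bff\|^2\le-\epsilon\|\Delta\bff\|^2 .
\]
So $\Delta\bv=0$ and $\Delta\bff=0$, and then $\Delta\bg=0$. Thus $\Psi$ is injective. It is also piecewise affine, with finitely many pieces. Let $\bzeta=(\bzeta_1,\bzeta_2)\sim\mathcal N(0,\epsilon\bI_{p+n})$ be independent of $\bA$, with density $\varphi$. Changing variables for fixed $\bA$ and then averaging over $\bA$ gives
\begin{equation}\label{eq:cov}
\Prob\big[\bzeta\in\Psi(\mathcal T)\big]=\int_{\mathcal T}\E\Big[\varphi\big(\Psi(\bv,\bg)\big)\,\big|\det\Psi'(\bv,\bg)\big|\Big]\,d\bv\,d\bg .
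\end{equation}
In the next two steps $(\bv,\bg)\in\mathcal T$ is a fixed point at which $\bff$ is differentiable.

\emph{Step 2: The Jacobian.}
Let $\bP$ be the projection on the $k$ coordinates with $0<a_i<T$. Then $|k-\kappa p|\le\epsilon p$ and $\partial\bff/\partial\bg=-\bP$. Taking a Schur complement,
\[
\det\Psi'=\det\begin{pmatrix}(\lambda+\epsilon)\bI&\bA^T\bP\\-\bA&(1+\epsilon)\bI-\bP\end{pmatrix}
=(1+\epsilon)^{n-k}\epsilon^k\det\big((\lambda+\epsilon)\bI+\epsilon^{-1}\bA^T\bP\bA\big).
\]
Put $j=\min(k,p)-1$ and $m=p-1-j=(p-k)_+$. Let $\bR_1$ have $j$ orthonormal columns that lie in the range of $\bP$ and are orthogonal to $\bff$. Let the columns of $\bR_2$ be an orthonormal basis of $\bv^\perp$. The $j\times(p-1)$ matrix $\bB=\bR_1^T\bA\bR_2$ has independent $\mathcal N(0,1/p)$ entries. It is uncorrelated with $(\bA^T\bff,\bA\bv)$, hence independent of $\Psi(\bv,\bg)$. Since $\bP\succeq\bR_1\bR_1^T$ and $\bR_1^T\bA\bA^T\bR_1\succeq\bB\bB^T$,
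\[
\det\Psi'\ \ge\ M:=\epsilon^{k-j}(\lambda+\epsilon)^{m+1}\det(\bB\bB^T).
\]
By Gram--Schmidt on the rows, $p^j\det(\bB\bB^T)$ is a product of independent chi-square variables with $p-1,\dots,p-j$ degrees of freedom. So $\E\det(\bB\bB^T)=(p!/p^p)(p^m/m!)$. We have $k-j\le\epsilon p+1$ and $|m-\lambda p|\le\epsilon p$, and Stirling's formula gives
\begin{equation}\label{eq:jac}
\E M\ \ge\ \epsilon^{\epsilon p+2}\,\frac{p!}{p^p}\,\frac{m^m}{m!}=e^{m-p-o(p)}=e^{-\kappa p-o(p)} .
\end{equation}

\emph{Step 3: The density.}
The number $\E\varphi(\Psi(\bv,\bg))$ is the density at $(\bc_1,\bc_2)$ of the centered Gaussian vector $(\bG_1,\bG_2)=(\bA^T\bff+\bzeta_1,\ \bA\bv+\bzeta_2)$. We split it into three factors.
\begin{itemize}
\item The vector $\bG_2$ has covariance $(1+O(\epsilon))\bI_n$, and $\|\bc_2\|^2=\|\bg\|^2-2\kappa p+s^2p+o(p)$. This contributes
\[
(2\pi)^{-n/2}\exp\big(-\|\bg\|^2/2+\kappa p-s^2p/2+o(p)\big).
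\]
\item The projection of $\bG_1$ on $\bv^\perp$ is independent of $(\bv^T\bG_1,\bG_2)$ and has covariance $(s^2+O(\epsilon))\bI_{p-1}$. The projection of $\bc_1$ has squared norm $\|\bh\|^2-(\bh^T\bv)^2/\|\bv\|^2=\rho^2s^2p+o(p)$. This contributes
\[
(2\pi s^2)^{-p/2}\exp\big(-\rho^2p/2+o(p)\big).
\]
\item The remaining coordinate is $\bv^T\bG_1/\|\bv\|=(\bff^T\bA\bv+\bv^T\bzeta_1)/\|\bv\|$. Given $\bG_2=\bc_2$, it has mean $(1+O(\epsilon))\bff^T\bc_2/\|\bv\|$ and variance in $[\epsilon,2]$. Both $\bff^T\bc_2$ and $\bv^T\bc_1$ equal $(s^2-\kappa+O(\epsilon))p$. So the density is evaluated at distance $O(\epsilon\sqrt p)$ from the mean, and is at least $c\,e^{-O(\epsilon p)}$.
\end{itemize}
On the other hand $\|\bv-\bh\|^2=s^2p+o(p)$, so
\[
\nu(\bv,\bg)=(2\pi)^{-n/2}(2\pi s^2)^{-p/2}\exp\big(-\|\bg\|^2/2-p/2+o(p)\big).
\]
Since $s^2+\rho^2=1$, multiplying the three factors gives
\begin{equation}\label{eq:dens}
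\E\varphi\big(\Psi(\bv,\bg)\big)\ \ge\ \nu(\bv,\bg)\,e^{\kappa p-o(p)} .
\end{equation}

\emph{Step 4: Concentration.}
As $M$ is independent of $\Psi(\bv,\bg)$, the bounds \eqref{eq:jac} and \eqref{eq:dens} can be multiplied in \eqref{eq:cov}. We get
\[
\Prob\big[\Lambda\le\|\bzeta\|\big]\ \ge\ \Prob\big[\bzeta\in\Psi(\mathcal T)\big]\ \ge\ e^{-o(p)}\int_{\mathcal T}\nu\ =\ e^{-o(p)} .
\]
By \eqref{eq:conc}, $\|\bzeta\|\le2\sqrt{\epsilon(n+p)}$ outside an event of probability at most $2e^{-p/2}$. So $\Lambda\le2\sqrt{\epsilon(n+p)}=o(\sqrt p)$ with probability at least $e^{-o(p)}$. Now $\Lambda$ is a $2$-Lipschitz function of the entries of $\bZ$, because $\|\bv\|^2+\|\bff\|^2\le4p$ on $\mathcal T$. Therefore \eqref{eq:conc} forces $\E\Lambda=o(\sqrt p)$. Applying \eqref{eq:conc} with $t=p^{1/4}$ and the Borel--Cantelli lemma, we obtain $\Lambda=o(\sqrt p)$ almost surely.
\end{proof}

Weak duality now locates the minimizer, for both classifiers at once.

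\begin{lemma}\label{lem:dual}
Let $\tau\in(0,\infty]$. Assume \eqref{eq:S} with $q<\infty$, and assume that $\xi T=\tau$ and $\xi\lambda=2q$ for some $\xi\in(0,\infty)$. Then almost surely
\[
\min L\to L^\star:=q^2+q\xi\delta\,\E[F(W-F)],
\]
and the SVM has limit $(q,\rho,\eta)$.
\end{lemma}

\begin{proof}
Take $\bd,\bg$ from Theorem~\ref{th:pair}, with the functions $F^2$, $F(W-F)$ and $\min(F,T-F)$. Put
\[
\bw_0=q\bd,\quad b_0=q\eta,\quad \bu=\xi\bff,\quad \bar\br=q(\ba-\bff),\quad \br(\bw,b)=\one-\bX\bw-b\by .
\]
Then $\|\bu\|=O(\sqrt p)$, and \eqref{eq:pair} becomes
\begin{equation}\label{eq:kkt}
\|\br(\bw_0,b_0)-\bar\br\|=o(\sqrt p),\qquad \|\bX^T\bu/p-2\bw_0\|\to0,\qquad \by^T\bu/p\to0 .
\end{equation}
By construction $0\le u_i\le\tau$, with $u_i=0$ if $\bar r_i<0$ and $u_i=\tau$ if $\bar r_i>0$. Hence $\tau(\bar r_i)_+=u_i\bar r_i$. Also $\|\bw_0\|^2+\bu^T\bar\br/p\to L^\star$.

We first show that $\min L\le L^\star+o(1)$. If $\tau<\infty$, then $L(\bw_0,b_0)\to L^\star$ by \eqref{eq:kkt}. If $\tau=\infty$, then $\bar\br\le0$ and $L^\star=q^2$. Lemma~\ref{lem:nets}(ii), applied to $\br(\bw_0,b_0)-\bar\br$, gives $\theta_n\to0$ and $\bw_1$ with $\|\bw_1\|\le\theta_n$ and $\br(\bw_0+\bw_1,b_0)\le\theta_n\one$. So $(\bw_0+\bw_1,b_0)/(1-\theta_n)$ is feasible, and its cost tends to $q^2$.

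For the lower bound, put $\hat\br=\br(\hat\bw,\hat b)$, $\Delta_w=\|\hat\bw-\bw_0\|$, $\Delta_b=|\hat b-b_0|$ and $\omega_i=\min(u_i,\tau-u_i)$. For all real $t$ we have $\tau t_+\ge u_it+\omega_i|t|$. Expanding around $(\bw_0,b_0)$ and using \eqref{eq:kkt},
\begin{equation}\label{eq:lower}
\min L\ \ge\ \|\hat\bw\|^2+\frac{\bu^T\hat\br}p+\frac1p\sum_i\omega_i|\hat r_i|
\ \ge\ L^\star+\Delta_w^2+\frac1p\sum_i\omega_i|\hat r_i|-o(1)(1+\Delta_w+\Delta_b).
\end{equation}
If $\omega_i>0$ then $\bar r_i=0$, and so
\[
|\hat r_i|\ge\Delta_b-\big|(\bX(\hat\bw-\bw_0))_i\big|-\big|r_i(\bw_0,b_0)-\bar r_i\big|.
\]
The average $\frac1p\sum_i\omega_i$ has a positive limit, $\sum_i\omega_i^2=O(p)$, and $\|\bX\|=O(\sqrt p)$ by Lemma~\ref{lem:nets}(i). By Cauchy--Schwarz, $\frac1p\sum_i\omega_i|\hat r_i|\ge c\Delta_b-C\Delta_w-o(1)$. Comparing with the upper bound,
\[
\Delta_w^2+(c\Delta_b-C\Delta_w)_+\le o(1)(1+\Delta_w+\Delta_b).
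\]
The second term on the left gives $\Delta_b=O(\Delta_w)+o(1)$, and the first then gives $\Delta_w\to0$. Hence $\Delta_b\to0$ as well, and \eqref{eq:lower} gives $\min L\to L^\star$.
\end{proof}

\subsection{Hard Margin SVM}\label{sec:hard}
\subsubsection{The scalar equations}
Take $T=\infty$, so that $F=W_+$. Since $D_H\to\infty$ as $|\eta|\to\infty$, the minimum defining $\beta(q)$ is attained for every $q\in(0,\infty]$. As a function of $1/q$, $D_H$ is strictly increasing and $\sqrt\delta$-Lipschitz, and hence so is $\beta$. On one of the two classes $W\ge1/q-\mu-N$, so $\beta(q)\to\infty$ as $q\to0$. By \eqref{eq:threshold}, $\beta(\infty)$ has the sign of $\delta-\delta^\star$. Thus, for $\delta\le\delta^\star$, the function $\beta$ has exactly one zero $q\in(0,\infty]$, and this zero is finite if and only if $\delta<\delta^\star$.

Let $(\rho,\eta)$ be any minimizer of $D_H$ at this $q$. Then $\rho<1$, because $-\sqrt{1-\rho^2}$ has slope $+\infty$ at $1$. A negative $\rho$ does no better than $|\rho|$, so both partial derivatives vanish, even if $\rho=0$. The equations $D_H=\partial_\rho D_H=\partial_\eta D_H=0$ are exactly \eqref{eq:S}. Since $F(W-F)=0$, identity \eqref{eq:I} gives
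\[
\lambda=\delta\,\E F/q .
\]

\subsubsection{Proof of Theorem~\ref{th:hard}}
Here $q<\infty$, so $\lambda>0$. Lemma~\ref{lem:dual} with $\tau=\infty$ and $\xi=2q/\lambda$ gives feasibility and the limit $(q,\rho,\eta)$. This holds for every minimizer $(\rho,\eta)$. A sequence has only one limit, so the minimizer is unique.\qed

\subsubsection{Proof of Theorem~\ref{th:fail}}
Append independent $\mathcal N(0,1)$ features to the samples until the dimension is $\lceil n/\delta^\star\rceil>p$. The enlarged model has ratio $\delta^\star$. For this model $q=\infty$ and $\lambda=0$, that is, $\Prob[F>0]=1/\delta^\star$. Since $\delta>\delta^\star$, we can choose $t>0$ and $\gamma$ with $1<\gamma<\delta\,\Prob[F>t]$. Apply Theorem~\ref{th:pair} to the enlarged model, and then discard the added columns. We obtain $\bff\ge0$ with
\[
\|\bX^T\bff\|=o(p),\qquad \by^T\bff=o(p),\qquad \#\{i:f_i>t\}/p\to\delta\,\Prob[F>t].
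\]
Suppose that \eqref{eq:hard} is feasible for infinitely many $n$. For these $n$, there are $\bw$ and $b$ with $\|\bw\|=1$ and $\mathbf m:=\bX\bw+b\by\ge0$. Looking at the class with $by_i\le0$ gives $|b|\sqrt{\min(n_0,n_1)}\le\|\bX\|$, so $b$ is bounded. Hence $\sum_if_im_i=o(p)$, and every term is nonnegative. For any fixed $\theta>0$, only $o(p)$ indices can have both $f_i>t$ and $m_i>\theta$. So eventually more than $\gamma p$ entries of $\mathbf m$ lie in $[0,\theta]$. This contradicts Lemma~\ref{lem:nets}(iii).\qed

\subsection{Soft Margin SVM}\label{sec:soft}
\subsubsection{Existence of a minimizer}
The inequality $u^2/(2\xi)+\xi t^2/2\ge ut$, with $t=\sqrt{(1-\rho^2)/\delta}$, gives
\begin{equation}\label{eq:U}
J\le q^2+q\tau\delta\,\E\Big(W-\sqrt{(1-\rho^2)/\delta}\Big)_+ .
\end{equation}
Equality holds at $\rho=1$, as we see by letting $\xi\to\infty$. For a lower bound, take $\xi=1$ and use $H_1(W)\ge\tau W_+-\tau^2/2$. With $b=q\eta$, the two bounds give
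\begin{equation}\label{eq:J0}
\big|J-q^2-\tau\delta\,\E(1-bY)_+\big|\le Cq .
\end{equation}
The function $b\mapsto\tau\delta\,\E(1-bY)_+$ tends to infinity with $|b|$ and has minimum $V_0$. Letting $q\to0$ shows that $V\le V_0$. If $V<V_0$, then \eqref{eq:J0} confines a minimizing sequence to a compact set on which $q>0$. As a supremum of continuous functions, $J$ is lower semicontinuous, so a minimizer exists.

If $\pi_0=\pi_1$, then $V_0=\tau\delta$, and \eqref{eq:U} gives $J(q,0,0)\le V_0-q\tau\sqrt\delta+o(q)$ as $q\to0$. So $V<V_0$ in this case.

\subsubsection{The scalar equations}
Let $(q,\rho,\eta)$ be any minimizer of $J$. The right side of \eqref{eq:U} decreases strictly when $\rho$ moves slightly below $1$, so $\rho<1$. As before, a negative $\rho$ does no better than $|\rho|$, so we may treat the minimizer as an interior point. With $T=\tau/\xi$, the maximum defining $H_\xi(W)$ is attained at $u=\xi F$. Therefore
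\[
H_\xi(W)=\xi\big(FW-F^2/2\big),\qquad H_\xi'(W)=\xi F,\qquad
\partial_\xi D_S=\frac q2\big(\delta\,\E F^2-1+\rho^2\big).
\]
The last expression decreases strictly in $\xi$, and is negative for large $\xi$, locally uniformly in $(q,\rho,\eta)$. Set $D_S=q^2$ at $\xi=0$; this keeps $D_S$ and its gradient in $(q,\rho,\eta)$ continuous. Then $D_S$ has a unique maximizer $\xi\ge0$, which is locally bounded. By the envelope theorem, $J$ is differentiable and its gradient is that of $D_S$ at this $\xi$. We cannot have $\xi=0$, since then $\partial_qJ=2q\ne0$. So all four partial derivatives of $D_S$ vanish.

The equations $\partial_\xi D_S=\partial_\rho D_S=\partial_\eta D_S=0$ are exactly \eqref{eq:S}. They give $V=D_S=q^2+q\xi\delta\,\E[F(W-F)]$. By \eqref{eq:I}, the fourth equation reads
\[
0=\partial_qD_S=2q+\xi\delta\,\E[F(W-F)]-\frac{\xi\delta\,\E F}{q}=2q-\xi\lambda .
\]

\subsubsection{Proof of Theorem~\ref{th:soft}}
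We have shown that Lemma~\ref{lem:dual} applies to every minimizer of $J$. If a minimizer exists, it is therefore the limit of the SVM, it is unique, and $\min L\to V$ almost surely. This proves (a).

Now let $V=V_0$. Since $L-\|\bw\|^2$ is convex,
\begin{equation}\label{eq:strong}
\|\hat\bw\|^2\le\min_bL(0,b)-\min L=V_0-\min L+o(1).
\end{equation}
A minimizer of $J$ would give $0<q^2\le V_0-V$, so there is none. We know that $\pi_0\ne\pi_1$, say $\pi_1>\pi_0$. Keep only $\lfloor tp\rfloor$ samples of $\mathcal C_1$, where $\delta\pi_0\le t<\delta\pi_1$. This cannot increase $\min L$, and it does not change $V_0$. Let $V(t)$ be the value of \eqref{eq:scalar} for the reduced model. The parameter $t$ enters $D_S$ only as the coefficient of $q\,\E[H_\xi(W)\mid Y=1]$, which lies in $[0,C(1+q+|b|)]$. By \eqref{eq:J0}, only a fixed bounded set of $(q,b)$ matters, so $V(t)$ is continuous on $[\delta\pi_0,\delta\pi_1]$. It is below $V_0$ at the balanced endpoint and equals $V_0$ at the other. Hence it takes values below $V_0$ and arbitrarily close to $V_0$.

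Applying case (a) along a sequence of such values gives $\liminf\min L\ge V_0$ almost surely. By \eqref{eq:strong}, $\|\hat\bw\|\to0$. Finally, $L(0,\hat b)\le\min L+C\|\hat\bw\|\le L(0,1)+o(1)$, while $L(0,b)\ge L(0,1)+c|b-1|$ for all $b$. So $\hat b\to1$.\qed

\subsection{Main differences with the CGMT based analysis}
The following parts of the analysis in \cite{KA} are no longer needed.
\begin{itemize}
\item \emph{The comparison theorem and the auxiliary problem.} Gordon's inequality, the truncation to compact sets and the reduction of the auxiliary problem are replaced by the proof of Theorem~\ref{th:pair}.
\item \emph{Convergence of nested random optimizations.} The law of large numbers is used once, at a single value of the parameters. The scalar problems enter only through their stationarity equations.
\item \emph{Uniqueness and localization.} No strict convexity of the scalar objective in $(q,\rho,\eta)$ has to be checked, and no restricted problem has to be solved. Inequality \eqref{eq:lower} locates the weights and the bias together, and uniqueness follows from convergence.
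\item \emph{The passage to almost sure limits.} The failure probabilities are summable. No converse Borel--Cantelli argument is used, and the data for different $n$ may be coupled in any way.
\end{itemize}
In exchange, the hard constraints require the union bounds of the appendix. The CGMT remains the more general tool: our Jacobian computation relies on a piecewise linear loss, a quadratic penalty and isotropic noise.

\section{Conclusion}
The separability threshold and the limits of the hard-margin and soft-margin SVM all follow from one existence theorem for approximate primal-dual pairs. That theorem needs a change of variables, the mean of a Gaussian Gram determinant and Gaussian concentration. The proof also shows that the soft-margin formula applies exactly when $V<V_0$, and that otherwise the weights vanish and the bias selects the larger class. As in \cite{KA}, no claim is made about the hard-margin SVM at $\delta=\delta^\star$.

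\appendices
\section{Technical Lemmas}
The following estimates are standard. Part (ii) is a form of Kashin's representation; see \cite{LV}. We include the proofs for completeness.

\begin{lemma}\label{lem:nets}
Fix $\gamma>1$. There are $C,\theta>0$ such that, almost surely, the following hold for all large $n$.
\begin{enumerate}
\item[(i)] $\|\bX\|\le C\sqrt p$.
\item[(ii)] For every $\br\in\R^n$ there is $\bw$ with $\max\big(\|\bw\|,\|\bX\bw-\br\|_\infty\big)\le C\|\br\|/\sqrt p$.
\item[(iii)] For every unit vector $\bw$ and every $b\in\R$, fewer than $\gamma p$ entries of $\bX\bw+b\by$ lie in $[-\theta,\theta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each statement fails with exponentially small probability. Constants $C$ in the proof do not depend on the small parameters $\alpha$ and $\theta$. If $\bG\in\R^k$ is Gaussian with identity covariance and any mean, then bounding its density by $(2\pi)^{-k/2}$ gives
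\begin{equation}\label{eq:ball}
\Prob\big[\|\bG\|\le t\sqrt k\big]\le(t\sqrt e)^k .
\end{equation}

(i) The norm $\|\bZ\|$ is at most twice the maximum of $\bu^T\bZ\bw$ over $1/4$-nets of the two unit spheres. This is a maximum of at most $9^{n+p}$ standard normal variables, so a union bound applies. Also $\|\one\bmu^T\|=O(\sqrt p)$. From now on we work on the event (i).

(ii) The support function of the convex set $\{\bX\bw+\mathbf z:\|\bw\|\le1,\ \|\mathbf z\|_\infty\le1\}$ is $\|\bX^T\bu\|+\|\bu\|_1$. It suffices to show that this is at least $\alpha^2\sqrt p$ for all unit $\bu$ and some fixed $\alpha>0$, since the set then contains the centered ball of that radius.

Let $\|\bu\|=1$ and $\|\bu\|_1\le\alpha^2\sqrt p$. Round each entry towards zero to a multiple of $\alpha/\sqrt p$, obtaining $\bu'$ with $\|\bu-\bu'\|\le C\alpha$. The integer vector $\sqrt p\,\bu'/\alpha$ has $\ell_1$ norm at most $l=\lfloor\alpha p\rfloor$. So there are at most $\binom{2n+l}{l}\le(C/\alpha)^{\alpha p}$ possible $\bu'$. By \eqref{eq:ball}, each satisfies $\|\bX^T\bu'\|\ge\frac12\sqrt p\,\|\bu'\|$ except with probability at most $(\sqrt e/2)^p$. For small $\alpha$ the union bound is exponentially small, and $\|\bX^T\bu\|\ge(\frac12-C\alpha)\sqrt p\ge\alpha^2\sqrt p$.

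(iii) Let $k=\lceil\gamma p\rceil$ and $\theta<1$. Suppose that $k$ entries of $\bX\bw+b\by$, indexed by a set $S$, lie in $[-\theta,\theta]$. Then $|b|\le1+\|\bX\|/\sqrt k\le C$. Fix a $\theta$-net of $\{\|\bw\|=1\}\times[-C,C]$ with at most $(C/\theta)^{p+1}$ points. The nearest net point $(\bw',b')$ satisfies $\|(\bX\bw'+b'\by)_S\|\le C\theta\sqrt k$. By \eqref{eq:ball}, the probability that this happens for some $S$ and some net point is at most $2^n(C/\theta)^{p+1}(C\theta)^k$. Since $\gamma>1$, this is at most $e^{-p}$ for small fixed $\theta$ and large $n$.
\end{proof}

\end{document}
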